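# Proximal prediction for general cones: the optimal rate of convergence for almost all data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known efficiency estimates for optimization over a general convex cone are proportional to $L=\ln\frac1\epsilon$. We show that this dependence can be improved for almost all data, provided that the oracle computes the proximal mapping of the barrier and its limit, the projection onto the cone. Fix any proper cone, any logarithmically homogeneous self-concordant barrier, and any constraint matrix of full row rank. For almost all strictly feasible right-hand sides and objectives, a randomized method finds a strictly feasible primal-dual pair with duality gap at most $\epsilon$ in $(1+o(1))L/\ln L$ oracle calls, with probability one. The term $o(1)$ depends on the instance and on the run. The cone needs no smoothness, symmetry or algebraic structure. The method ends with a correction phase, whose length is bounded independently of $\epsilon$, and with Nesterov's primal-dual lifting. For black-box methods the estimate is optimal, including the constant 1. If the oracle evaluates only the primal and dual barriers and their first two derivatives, the order $L$ cannot be improved.

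**Keywords:** conic problems, self-concordant barriers, primal-dual lifting, proximal mapping, superlinear convergence, lower complexity bounds.

## 1 Introduction

**Motivation.** In [13], Nesterov constructed potential-reduction methods for general cones from three operations: prediction, primal correction, and the *primal-dual lifting* of [12]. They need $O(\sqrt\nu\ln\frac1\epsilon)$ iterations, as do more recent nonsymmetric schemes (see [3] and its references). His paper closes with the observation that much larger updates of the penalty parameter should pay off whenever the correction phase is easy. No complexity bound was obtained from this observation. We ask how large the updates can be for an arbitrary cone, and what rate of convergence results.

Faster than linear convergence is known under structural assumptions. For interior-point methods, see [9, 10] on semidefinite problems, and [16] on barriers with negative curvature and problems with a sharp solution. Newton and quasi-Newton methods for the projection form of the optimality conditions rely on semismoothness [18], or on differentiability assumptions at the solution [23]. Semismoothness is available for definable sets [1, 2]. For a general convex set, however, the projection need not even have directional derivatives [21].

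We make no assumption on the cone. Instead, we exclude a null set of data $(b,c)$, and we use the proximal mapping of the barrier. Like the dual barrier, this mapping is defined by a Fenchel transform and does not involve the data. For a product of low-dimensional cones, the class that motivated [13], it splits into small independent problems. In this model the answer is

$$(1+o(1))\,\frac{\ln\frac1\epsilon}{\ln\ln\frac1\epsilon}\qquad(\epsilon\to0)\tag{1.1}$$

oracle calls. A randomized method attains this bound for every cone and almost all strictly feasible data. No black-box method has such a guarantee with a smaller constant. The leading term contains neither $\nu$, nor the dimension, nor a condition number, although all of them affect the term $o(1)$. To our knowledge, no superlinear rate was previously established for arbitrary cones.

Several ingredients are classical.

- Our basic equation is that of Douglas–Rachford splitting [8]. Proximal mappings of barriers are used in a related way in [2, 7, 17].
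- Generic regularity of convex problems has been derived from almost everywhere differentiability before [5, 19]. Differentiability alone gives no rate. We obtain one from a square-function estimate of the type due to Stein and Zygmund [22] and Dorronsoro [4].
- To exploit this estimate, we combine the reuse of a Jacobian [20] with Gaussian perturbations of the test points (compare [15]).

**Contents.** Section 2 rewrites the primal-dual problem as a Lipschitz equation and studies its solution for almost all data. In Section 3 we show that the correction phase is then easy. A bounded number of Newton steps and one lifting turn a small residual $r$ into a duality gap of at most $2r^2$. Section 4 describes the prediction process and proves (1.1). Section 5 contains the matching lower bound. It also shows that evaluations of the primal and dual barriers alone cannot give superlinear convergence for all cones.

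**Notation and generalities.** We write $|\cdot|$ for the Euclidean norm in $R^n$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms of matrices. Throughout, $L=\ln\frac1\epsilon$, and arithmetic is exact.

Let $K\subset R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. The dual cone $K^*$ carries the barrier $F_*(s)=\max_x\{-\langle s,x\rangle-F(x)\}$. Put $\|h\|_u=\langle F''(u)h,h\rangle^{1/2}$, and let $\|\cdot\|_u^*$ be the dual norm.

We use the following facts from [11, 14]. For $u\in\operatorname{int}K$,

$$-F'(u)\in\operatorname{int}K^*,\qquad \langle F'(u),u\rangle=-\nu .\tag{1.2}$$

If $r=\|v-u\|_u<1$, then $v\in\operatorname{int}K$ and

$$(1-r)^2F''(u)\preceq F''(v)\preceq(1-r)^{-2}F''(u),\tag{1.3}$$

$$\|F'(v)-F'(u)-F''(u)(v-u)\|_u^*\le \frac{r^2}{1-r}.\tag{1.4}$$

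If a self-concordant function has Newton decrement $\lambda<1$ at some point, then its minimizer is within distance $\lambda/(1-\lambda)$ of that point, in the local norm of the point.

The *proximal mapping* is

$$p_\mu(z)=\arg\min_x\left\{\mu F(x)+\tfrac12|x-z|^2\right\},\quad\mu>0,$$

and $p_0$ is the Euclidean projection onto $K$. We distinguish two kinds of oracle calls.

- A *barrier call* returns the value, gradient and Hessian of $F$ or $F_*$ at a given point, or reports that the point is outside the domain.
- A *proximal call* returns $p_\mu(z)$ for given $z\in R^n$ and $\mu\ge0$.

## 2 Proximal form of the primal-dual problem

Let $A$ have full row rank. Consider the problems

$$\min_x\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max_{s,y}\{\langle b,y\rangle: s+A^*y=c,\ s\in K^*\}.\tag{2.1}$$

The data $(b,c)$ are *strictly feasible* if there is a feasible pair $(x,s)\in\operatorname{int}K\times\operatorname{int}K^*$. In this case there is a feasible pair with zero duality gap $\langle s,x\rangle$. Moreover, for each $\mu>0$ there is a unique feasible pair with $s=-\mu F'(x)$, which we call the *$\mu$-center* [13, Theorem 1].

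Let $P$ be the orthogonal projector onto $\ker A$, and let $Q=I-P$. The linear constraints of both problems can be written as one equation:

$$Qx-Ps=q,\qquad q\stackrel{\rm def}{=}A^*(AA^*)^{-1}b-Pc .$$

We also refer to $q$ as the data. The strictly feasible $q$ form the open convex set $Q(\operatorname{int}K)-P(\operatorname{int}K^*)$. Define

$$R_\mu(z)=Qp_\mu(z)+P(z-p_\mu(z)),\qquad R=R_0 .$$

If $(x,s)$ is a feasible pair with zero gap, then $p_0(x-s)=x$. Hence the equation

$$R(z)=q\tag{2.2}$$

is solvable for all strictly feasible data. Similarly, the $\mu$-center satisfies $p_\mu(x-s)=x$ and $R_\mu(x-s)=q$.

**Lemma 1** *For all $z,z'\in R^n$ and $\mu>0$,*

$$\langle R(z)-R(z'),z-z'\rangle\ge|R(z)-R(z')|^2,\tag{2.3}$$

$$|R_\mu(z)-R(z)|\le\sqrt{\nu\mu}.\tag{2.4}$$

*In particular, both $R$ and $I-R$ are nonexpansive.*

**Proof:** We have $2R-I=(Q-P)(2p_0-I)$. The first factor is an isometry and the second is nonexpansive. This gives (2.3).

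Put $x=p_\mu(z)$, $s=x-z=-\mu F'(x)$, $\bar x=p_0(z)$ and $\bar s=\bar x-z$. Then $\bar s\in K^*$ and $\langle\bar s,\bar x\rangle=0$. Therefore

$$|x-\bar x|^2=\langle s-\bar s,x-\bar x\rangle\le\langle s,x\rangle\overset{(1.2)}{=}\nu\mu .$$

Since $R_\mu(z)-R(z)=(Q-P)(x-\bar x)$, we get (2.4). □

We now measure how far $R$ is from an affine mapping at each scale. Let $\xi$ be a standard Gaussian vector. For $j\ge0$ and $r=2^{-j}$, put

$$J_j(z)=\mathbf E\,R'(z+r\xi)=\tfrac1r\,\mathbf E\,[R(z+r\xi)-R(z)]\,\xi^T,$$

$$\beta_j(z)^2=\tfrac1{r^2}\,\mathbf E\,|R(z+r\xi)-R(z)-rJ_j(z)\xi|^2+\|J_{j+1}(z)-J_j(z)\|_F^2 .$$

By dominated convergence in the second expression for $J_j$, we have $J_j(z)\to R'(z)$ wherever $R$ is differentiable. The next statement is a Gaussian version of the estimates in [4, 22].

**Lemma 2** *For almost all $z$ we have $\sum_{j\ge0}\beta_j(z)^2<\infty$.*

**Proof:** The definition of $\beta_j$ makes sense for any Lipschitz mapping. Suppose first that the mapping $R$ has compact support. By Plancherel's theorem,

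$$\int\beta_j(z)^2dz=\int|\hat R(\omega)|^2\,|\omega|^2\,\phi(2^{-j}|\omega|)\,d\omega,$$

where, with a standard Gaussian scalar $\gamma$,

$$\phi(a)=a^{-2}\,\mathbf E\,\big|e^{ia\gamma}-1-ia\gamma e^{-a^2/2}\big|^2+\big(e^{-a^2/8}-e^{-a^2/2}\big)^2 .$$

The expectation is $O(a^4)$ for $a\le1$ and $O(1)$ for $a\ge1$. Thus $\phi(a)\le C\min\{a^2,a^{-2}\}$, and $\sum_j\phi(2^{-j}|\omega|)$ is bounded uniformly in $\omega$. Consequently,

$$\int\sum_j\beta_j^2\le C\int\|R'\|_F^2<\infty .$$

In general, multiply $R$ by a smooth compactly supported function equal to one on a large open ball. For $z$ in this ball, the discarded part is a Lipschitz mapping that vanishes near $z$. Its quantities $\beta_j(z)$ are $O(\exp(-c\,4^j))$ for some $c>0$. It remains to note that $\beta_j(z)$ is a seminorm of the mapping. □

We call strictly feasible data *regular* if (2.2) has a solution $z_*$ with the following properties: $R$ is differentiable at $z_*$, the matrix $R'(z_*)$ is nonsingular, and $\sum_j\beta_j(z_*)^2<\infty$. In this case we put

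$$\kappa=2\,\|R'(z_*)^{-1}\|\ \ge 2 .$$

This definition does not involve the barrier.

**Theorem 1** *For any $K$ and $A$, almost all strictly feasible data $(b,c)$ are regular. For regular data there is $\bar r>0$ such that*

$$|R(z)-q|\le\bar r\quad\Longrightarrow\quad|z-z_*|\le\kappa\,|R(z)-q| .\tag{2.5}$$

**Proof:** The points where $R$ is not differentiable, or where the series diverges, form a null set by Rademacher's theorem and Lemma 2. Since $R$ is Lipschitz, the image of this set is null. By the area formula [6], the image of the set $\{\det R'=0\}$ is also null. Every strictly feasible $q$ outside these two images is regular. The mapping $(b,c)\mapsto q$ is linear and surjective, so the first statement follows.

By differentiability, there is $\tau_0>0$ such that $|z-z_*|\le\kappa|R(z)-q|$ whenever $|z-z_*|\le\tau_0$. Let $|h|=1$ and $\tau\ge\tau_0$. Using (2.3) twice, we get

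$$|R(z_*+\tau h)-q|\ge\langle R(z_*+\tau_0h)-q,h\rangle\ge\frac{|R(z_*+\tau_0h)-q|^2}{\tau_0}\ge\frac{\tau_0}{\kappa^2}.$$

Thus any $\bar r<\tau_0/\kappa^2$ will do. □

## 3 Correction phase and lifting

Fix $\mu>0$. Every point $u\in\operatorname{int}K$ is the primal $\mu$-center for the data

$$q_\mu(u)=Qu+\mu PF'(u).$$

For $d\in R^n$, let $\delta$ be the solution of $q_\mu'(u)\delta=d$, that is,

$$Q\delta=Qd,\qquad \mu PF''(u)\delta=Pd .\tag{3.1}$$

This is the primal Newton system with a general right-hand side. Put $[d]_u=\|\delta\|_u$. Then

$$[d]_u^2=\min\{\|h\|_u^2:Qh=Qd\}+\mu^{-2}\min\{(\|g\|_u^*)^2:Pg=Pd\}.\tag{3.2}$$

Indeed, the minimizers satisfy $PF''(u)h=0$ and $Q[F''(u)]^{-1}g=0$. Hence $\delta=h+\mu^{-1}[F''(u)]^{-1}g$, and the two terms are orthogonal in the local metric. By (1.3) and (3.2),

$$[d]_v\ge(1-\|v-u\|_u)\,[d]_u .\tag{3.3}$$

The *Newton step with target $q'$* is $u_+=u+\delta$, where $d=q'-q_\mu(u)$. Let $\lambda=[d]_u<1$. Then $Qu_+=Qq'$, and (1.3), (1.4) and (3.2) give

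$$[q'-q_\mu(u_+)]_{u_+}\le\Big(\frac{\lambda}{1-\lambda}\Big)^2 .\tag{3.4}$$

If $u$ already satisfies $Qu=Qq'$, then $\delta$ and $\lambda$ are the usual Newton direction and decrement of the primal centering problem.

We use the primal-dual lifting in the following form ([12]; see [13, Theorem 2]). Let $Au=b$, and let $\delta$ be the Newton direction with target $q$. If $\lambda<1$, then

$$x=u-\delta,\qquad s=\mu F''(u)x\tag{3.5}$$

is a strictly feasible primal-dual pair, and $\langle s,x\rangle\le\mu(\sqrt\nu+\lambda)^2$.

Suppose now that $q$ is strictly feasible and that we know a point $z$ with $|R(z)-q|\le r$, where $r>0$. Consider the following procedure.

**0. Initialization.** Put $\mu=r^2/\nu$ and $u=p_\mu(z)$. Define

$$q_1=q_\mu(u)=R_\mu(z),\qquad q_2=Qq+Pq_1,\qquad q_3=q ,$$

and set $q'=q_1$.

**1. Correction.** The target $q'$ runs along the segment $[q_1,q_2]$ and then along $[q_2,q_3]$. At each iteration, advance it by $\frac18$ in the norm $[\cdot]_u$, or to the end of the current segment if that is closer. Then make one Newton step with target $q'$. Stop after the step with target $q_3$.

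**2. Lifting.** Return the pair (3.5).

All points of both segments are strictly feasible data. Indeed, $q_1$ and $q$ are strictly feasible, and strict feasibility is a separate convex condition on each of the components $Qq'$ and $Pq'$. Denote the corresponding $\mu$-centers by $(x(q'),s(q'))$.

Let us compare the number of iterations with the length of the curve $x(q')$ in the local metric. We claim that before each iteration

$$[q'-q_\mu(u)]_u\le\tfrac1{16}.\tag{3.6}$$

Initially the left-hand side is zero. Let $q''$ be any point passed by the target during an iteration. For this point $\lambda\le\frac3{16}$. By (3.4), the Newton step with target $q''$ gives a point $u_+$ with decrement at most $(\frac3{13})^2<\frac1{16}$. This proves (3.6) by induction.

It also shows that $\|x(q'')-u_+\|_{u_+}\le\frac1{15}$. Applying (3.3) twice, we obtain

$$[d]_{x(q'')}\ge\tfrac{13}{16}\cdot\tfrac{14}{15}\,[d]_u\ge\tfrac34\,[d]_u .$$

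The speed of the curve of centers is $\|\dot x\|_x=[\dot q']_x$. Hence every iteration, with at most two exceptions, covers a piece of this curve of length at least $\frac3{32}$.

It remains to estimate the length. Parametrize one of the segments linearly by $[0,1]$, and let $\Delta x$, $\Delta s$ be the increments of the center along it. Since $\dot s=-\mu F''(x)\dot x$, we have $\mu\|\dot x\|_x^2=-\langle\dot s,\dot x\rangle$.

- On the first segment, $P\dot s=0$ and $Q\dot x=Q\Delta x$. Thus $\langle\dot s,\dot x\rangle=\langle\dot s,\Delta x\rangle$.
- On the second segment, $Q\dot x=0$ and $P\dot s=P\Delta s$. Thus $\langle\dot s,\dot x\rangle=\langle\Delta s,\dot x\rangle$.

In both cases,

$$\Big(\int_0^1\|\dot x\|_x\Big)^2\le\int_0^1\|\dot x\|_x^2=-\frac{\langle\Delta s,\Delta x\rangle}{\mu}\le\frac{|\Delta x-\Delta s|^2}{4\mu}.$$

Put $z_i=x(q_i)-s(q_i)$, so that $z_1=z$ and $R_\mu(z_i)=q_i$. The total length is at most

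$$\ell=\frac{|z_1-z_2|+|z_2-z_3|}{2\sqrt\mu}.$$

By (2.4), $|q_2-q|\le|q_1-q|\le2r$. Using (2.4) again, we see that the residuals $|R(z_i)-q|$ for $i=1,2,3$ are at most $r$, $3r$ and $r$, respectively. If the data are regular and $3r\le\bar r$, then (2.5) gives

$$\ell\le\frac{8\kappa r}{2\sqrt\mu}=4\kappa\sqrt\nu .$$

Finally, the gap of the lifted pair is at most $\mu(\sqrt\nu+\frac1{16})^2\le2r^2$. We have arrived at the following result.

**Theorem 2** *Let the data be strictly feasible and $|R(z)-q|\le r$. The above procedure terminates with a strictly feasible pair satisfying*

$$s=\mu F''(u)x,\qquad\langle s,x\rangle\le2r^2 .$$

*If the data are regular and $r\le\bar r/3$, it makes at most $2+43\kappa\sqrt\nu$ Newton steps.*

Thus, for regular data and any barrier, the cost of correction stays bounded however far the prediction has moved the penalty parameter $1/\mu$.

## 4 Randomized prediction process

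We need to solve (2.2) with residual $\sqrt{\epsilon/2}$. Each evaluation of $R$ takes one proximal call. As a safeguard we use the Douglas–Rachford step

$$z_+=z-(R(z)-q).\tag{4.1}$$

Since $I-R$ is nonexpansive, this step does not increase the residual. By (2.3), for any solution $z_*$,

$$|z_+-z_*|^2\le|z-z_*|^2-|R(z)-q|^2 .$$

Hence the residuals tend to zero. If the data are regular and the initial residual is $r\le\bar r$, then (2.5) shows that after $m$ steps the residual is at most

$$\kappa r\,(1-\kappa^{-2})^{m/2}.\tag{4.2}$$

The process is divided into stages $k=1,2,\dots$ with the parameters

$$W_k=\lceil\ln(k+2)\rceil,\qquad m_k=\max\Big\{1,\Big\lfloor\log_2\frac{\sqrt k}{W_k^6}\Big\rfloor\Big\},$$

$$j_1=0,\qquad j_{k+1}=j_k+W_km_k,\qquad \tau_k=2^{-j_k}/W_k .$$

Stage $k$ starts from a point $z_k$ with $|R(z_k)-q|\le\tau_k$. We obtain $z_1$ by steps (4.1) from an arbitrary point. Below, all vectors $\xi$ and $\xi_i$ are independent standard Gaussian vectors, drawn anew at each stage, and $e_1,\dots,e_n$ are the coordinate vectors.

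**Stage $k$.**

a) Put $r=2^{-j_k}$. Form the matrix $H$ with columns

$$He_i=\tfrac1r\,[R(z_k+r\xi+re_i)-R(z_k+r\xi)],\qquad i=1,\dots,n .$$

b) If $H$ is nonsingular, put $w_0=z_k$. For $i=0,\dots,W_k-1$, compute

$$r_i=2^{-j_k-im_k},\qquad v_i=w_i+r_i\xi_i,\qquad w_{i+1}=v_i-H^{-1}(R(v_i)-q).$$

c) If $H$ is nonsingular and $|R(w_{W_k})-q|\le\tau_{k+1}$, put $z_{k+1}=w_{W_k}$. Otherwise the stage *fails*. In that case, make steps (4.1) from $z_k$ until the residual is at most $\tau_{k+1}$, and call the result $z_{k+1}$.

The perturbations in b) have the size of the anticipated error. We need them because Lemma 2 controls the linearization error only on average.

**Theorem 3** *Let the data be regular. With probability one, the first $k$ stages make $(1+o(1))\,k\ln k$ oracle calls in total. Moreover,*

$$\ln\frac1{\tau_k}=\Big(\frac12+o(1)\Big)k\ln^2k .\tag{4.3}$$

**Proof:** Relation (4.3) follows from $W_k\sim\ln k$ and $m_k\sim\frac12\log_2k$.

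Below, $J_j$ and $\beta_j$ are taken at $z_*$, and $C$ denotes constants depending only on $n$ and $\kappa$. Define

$$\sigma_k^2=\sum_{j_k\le j<j_{k+1}}\beta_j^2,\qquad B_k=\sum_{j_k\le j<j_{k+1}}\beta_j .$$

Then $\sum_k\sigma_k^2<\infty$. Since $m_k\le W_k$, we also have $B_k\le W_k\sigma_k$.

Denote the linearization error by $E_j(v)=R(v)-q-J_j(v-z_*)$. Let $|a|\le2$. The density of $a+\xi$ with respect to the law of $\xi$ has second moment $e^{|a|^2}\le e^4$. Hence, by the Cauchy–Schwarz inequality,

$$\mathbf E\,|E_j(z_*+2^{-j}(a+\xi))|\le8\cdot2^{-j}\beta_j .\tag{4.4}$$

Take $k$ so large that

$$\tau_k\le\bar r,\qquad W_k\ge\kappa,\qquad \sqrt k\ge2W_k^6,\qquad\|J_{j_k}-R'(z_*)\|\le\tfrac1{2\kappa}.$$

Condition on the previous stages. By (2.5), $|z_k-z_*|\le2^{-j_k}$. Applying (4.4) to both points defining each column of $H$, we get

$$\mathbf E\,\|H-J_{j_k}\|\le16\,nB_k .\tag{4.5}$$

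So the event $\mathcal A=\{\|H-J_{j_k}\|\le\frac1{2\kappa}\}$ has probability at least $1-CB_k$. The smallest singular value of $R'(z_*)$ equals $2/\kappa$. Therefore $\|H^{-1}\|\le\kappa$ on $\mathcal A$.

Consider step $i$ in b), and put $j=j_k+im_k$. We have

$$w_{i+1}-z_*=H^{-1}\big[(H-J_j)(v_i-z_*)-E_j(v_i)\big],$$

and $\|J_j-J_{j_k}\|\le B_k$. Suppose that $\mathcal A$ holds and $|w_i-z_*|\le r_i$. By (4.4), the expectation over $\xi_i$ satisfies

$$\mathbf E_{\xi_i}|w_{i+1}-z_*|\le\kappa r_i\Big[(1+\sqrt n)\big(\|H-J_{j_k}\|+B_k\big)+8B_k\Big].$$

Call step $i$ *bad* if $|w_{i+1}-z_*|>2^{-m_k}r_i/W_{k+1}$. By (4.5) and Markov's inequality, the probability that $\mathcal A$ holds and $i$ is the first bad step is at most $CW_k2^{m_k}B_k$.

If $\mathcal A$ holds and there are no bad steps, then

$$|R(w_{W_k})-q|\le|w_{W_k}-z_*|\le\tau_{k+1}.$$

Thus the indicator $I_k$ of failure of stage $k$ satisfies

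$$\mathbf E\,I_k\le CW_k^2\,2^{m_k}B_k\le C\,\frac{\sigma_k\sqrt k}{W_k^3}.$$

Summing over all sufficiently large $k$, we obtain

$$\mathbf E\sum_k\frac{W_k^2I_k}{k}\le C\sum_k\frac{\sigma_k}{\sqrt k\,W_k}\le C\Big(\sum_k\sigma_k^2\Big)^{1/2}\Big(\sum_k\frac1{kW_k^2}\Big)^{1/2}<\infty .$$

Therefore $\sum_{l\le k}W_l^2I_l=O(k)$ with probability one.

By (4.2), a failure at a late stage $l$ costs at most $CW_l^2$ steps (4.1). The initialization and the finitely many early stages have finite cost. Apart from failures, stage $l$ makes at most $W_l+n+2$ calls, and exactly that many if it does not fail. Hence the total is $\sum_{l\le k}W_l+O(k)=(1+o(1))k\ln k$. □

The complete method is as follows. Given $\epsilon$, run the prediction process until $\tau_k\le r=\sqrt{\epsilon/2}$. Then apply the procedure of Section 3 to $z_k$. Let $N(\epsilon)$ be the total number of oracle calls. When $\epsilon$ varies, we keep the same Gaussian vectors.

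**Theorem 4** *Let $K$ be a proper cone and let $A$ have full row rank. For any logarithmically homogeneous self-concordant barrier and any strictly feasible data, the method returns a strictly feasible primal-dual pair with gap at most $\epsilon$.*

*Moreover, there is a null set of data $(b,c)$, depending only on $K$ and $A$, such that for all strictly feasible data outside this set, with probability one,*

$$\limsup_{\epsilon\to0}\ N(\epsilon)\,\frac{\ln L}{L}\ \le\ 1 .\tag{4.6}$$

*For these data, the number of barrier calls stays bounded as $\epsilon\to0$, and the number of matrix factorizations is $O(L/\ln^2L)$.*

**Proof:** Each stage is finite, so the first statement follows from Theorem 2. By Theorem 1, it remains to consider regular data.

Let $k$ be the index at which the prediction stops. By (4.3), $L=(1+o(1))k\ln^2k$. Hence $\ln k\sim\ln L$ and $k\sim L/\ln^2L$. By Theorem 3, the prediction makes $(1+o(1))L/\ln L$ calls. All of them are proximal calls, and each stage needs one factorization. By Theorem 2, the cost of correction and lifting is bounded for all small $\epsilon$. □

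The usual worst-case guarantee can be retained. Interrupt the method after $\lceil L\rceil$ calls and switch to the scheme of [13]. Under the assumptions of that paper, this adds only $\lceil L\rceil$ calls to its $O(\sqrt\nu\,L)$ estimate. By (4.6), for regular data the switch does not occur once $\epsilon$ is small enough.

## 5 Lower complexity bounds

A *black-box method* knows $A$, $b$, $c$, $\nu$ and $\epsilon$, and learns about the cone and its barrier only through oracle calls. It may use randomization and arbitrary measurable computations. When it stops, it must return a primal feasible point whose objective value is within $\epsilon$ of the optimum. Again, $N(\epsilon)$ denotes the number of calls.

**Theorem 5** *For any black-box method using barrier and proximal calls, there exist a product of two three-dimensional proper cones, a barrier with $\nu=4800$, a matrix $A$, and a set of strictly feasible data of positive measure, on which, with probability one,*

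$$\limsup_{\epsilon\to0}\ N(\epsilon)\,\frac{\ln L}{L}\ \ge\ 1 .$$

**Proof:** We choose the cones at random. Below, $C$ denotes absolute constants. We first take a sufficiently small $\eta>0$, and then $\alpha>0$ sufficiently small in terms of $\eta$.

**1. A random convex function.** Fix a smooth function $\psi$ with support in $(-1,1)$ such that $\psi(t)=t$ for $|t|\le\frac34$. For $j\ge0$ and $0\le i\le2^j$, put

$$\psi_{ji}(t)=4^{-j}\psi(2^jt-i),\qquad\alpha_j=\frac{\alpha}{\sqrt{j+1}\,\ln(j+3)} .$$

Let $a_{ji}$ be independent and uniformly distributed on $[-\alpha_j,\alpha_j]$. Define

$$S_j=\sum_{l<j}\sum_ia_{li}\psi_{li},\qquad S=\lim_{j\to\infty} S_j .$$

The limit exists in $C^1$.

To keep the second derivatives bounded, we omit some terms. Put $g_0=0$ and $g_{j+1}=g_j+h_j$, where $h_j$ is the sum of $a_{ji}\psi_{ji}$ over those $i$ for which $|g_j''(i2^{-j})|\le\eta$. At most two terms of one level overlap at any point. Hence

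$$|h_j^{(m)}|\le C\alpha\,2^{(m-2)j}\quad(0\le m\le3),\qquad|g_j'''|\le C\alpha\,2^j .\tag{5.1}$$

The same bounds hold for $S_{j+1}-S_j$ and $S_j$.

If $h_j''(t)\ne0$, then $t$ is within $2^{-j}$ of a point where $|g_j''|\le\eta$. In that case $|g_{j+1}''(t)|\le\eta+C\alpha$. By induction, $|g_j''|\le2\eta$ everywhere. Thus the functions $f_j(t)=\frac12t^2+g_j(t)$ converge in $C^1$ to a convex function $f$, and the difference quotients of $f'$ lie in $[\frac12,\frac32]$.

We need two properties of this construction.

*Locality.* A change of $a_{ji}$ alters the functions $g_l$ only inside

$$U_{ji}=\{t:\ |t-i2^{-j}|\le2^{1-j}\}.$$

Indeed, each level $l\ge j$ extends the affected region by at most $2^{-l}$.

*Plain points.* Call $t$ *plain* if $\sup_j|S_j''(t)|\le\eta/2$. Since $\sum_j\alpha_j^2\le C\alpha^2$, Kolmogorov's maximal inequality shows that a fixed $t$ is plain with probability at least $1-C\alpha^2/\eta^2$. At a plain point,

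$$f'(t)=t+S'(t),\qquad|S'(t')-S'(t)|\le|t'-t|\quad\text{for }|t'-t|\le1 .\tag{5.2}$$

For the equality, (5.1) and induction on $j$ show that no term whose support contains $t$ is omitted. For the inequality, choose $j$ with $2^{-j-1}<|t'-t|\le2^{-j}$. Then $|S_j''|\le\eta$ between $t$ and $t'$, while $|S'-S_j'|\le C\alpha2^{-j}$.

**2. The cone and its barrier.** Fix a smooth function $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $\Delta=y-f(t)>0$, define

$$w(t,y)=y-\tfrac12t^2-\sum_{j\ge0}\chi\big(4^j(y-f_j(t))\big)\,h_j(t).\tag{5.3}$$

We have $|f-f_j|\le C\alpha4^{-j}$. So near a given point, the $j$th cutoff equals 1 if $4^j\Delta\le\frac12$, and equals 0 if $4^j\Delta\ge3$. In particular, $w$ is smooth and $w=(1+O(\alpha))\Delta$.

Fix a point $(t_0,y_0)$, and let $l\ge0$ be the first index with $4^l\Delta>\frac12$. Introduce affine coordinates $(X,Y)$ by

$$t=t_0+\sqrt\Delta\,X,\qquad y=f_l(t_0)+f_l'(t_0)\sqrt\Delta\,X+\Delta\,Y .$$

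Our point has $X=0$ and $Y=1+O(\alpha)$. Near it, $w$ equals $y-f_l(t)$ minus at most two terms of the series, and these terms have $\frac12<4^j\Delta<3$. Also, either $l=0$ and $f_l'''=0$, or $4^l\Delta\le2$. By (5.1), at our point the derivatives of $w/\Delta$ of order at most three differ by $O(\eta)$ from those of $Y-\frac12X^2$.

The function $-\ln(Y-\frac12X^2)$ is a 1-self-concordant barrier with unit Hessian at $(0,1)$. Hence, for small $\eta$, the function $G=-2\ln w$ is a 3-self-concordant barrier for the epigraph of $f$.

By [14, Proposition 5.1.4], a $\vartheta$-self-concordant barrier $G$ for a closed convex domain without lines yields the $800\vartheta$-logarithmically homogeneous self-concordant barrier $400\,[G(x/\tau)-2\vartheta\ln\tau]$ for its closed conic hull. We obtain a barrier with parameter 2400 for the proper cone

$$K_f=\operatorname{cl}\{x\in R^3:\ x_3>0,\ x_2/x_3\ge f(x_1/x_3)\}.$$

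To each answer of the oracle for $K_f$ we attach at most one number, its *mark*.

- Consider the point $x$ equal to the argument of $F$, to $-F_*'(s)$, or to a nonzero value $p_\mu(z)$. If $x_3>0$, the mark is $x_1/x_3$.
- Suppose the oracle reports $s\notin\operatorname{int}K_f^*$, or returns $p_0(-s)=0$. If $s_2>0$, the mark is the solution of $f'(t)=-s_1/s_2$.
- In the remaining cases the answer is valid for all our functions $f$, and there is no mark.

In the first case, the answer is certified by a membership or optimality condition at $x$. In the second, it is certified by the sign of $\min_t\{s_1t+s_2f(t)+s_3\}$. By locality and (5.3), *a change of $a_{ji}$ preserves every answer whose mark lies outside $U_{ji}$, together with that mark.*

**3. The problem.** Let $f$ and $\tilde f$ be independent copies of the above function. Put $K=K_f\times K_{\tilde f}$, and use the sum of the two barriers. We let every call return an answer for each factor. The constraints are

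$$x_3=b_1,\qquad\tilde x_3=b_2,\qquad x_1-\tilde x_1=b_3 .$$

Choose the data uniformly in a small fixed cube centered at $b=(1,1,0)$ and $(c,\tilde c)=(-1,1,0,\,0,1,0)$. All such data are strictly feasible.

After minimization in $x_2$ and $\tilde x_2$, the objective is a function of $v=x_1$ which is strongly convex with modulus at least $\frac12$. Put $t=v/b_1$ and $\tilde t=(v-b_3)/b_2$. The minimizer $v_*$ is determined by

$$c_2f'(t_*)+\tilde c_2\tilde f'(\tilde t_*)+c_1+\tilde c_1=0,\tag{5.4}$$

and $t_*,\tilde t_*\in[\frac14,\frac34]$. Every $\epsilon$-solution satisfies $|x_1-v_*|\le2\sqrt\epsilon$.

Let $\mathcal G$ be the event that $t_*$ and $\tilde t_*$ are plain for their respective functions. With everything else fixed, (5.4) expresses $c_1$ as a Lipschitz function of $v_*$. Hence, given $f$ and $\tilde f$, both $t_*$ and $\tilde t_*$ have densities bounded by $C$. It follows that

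$$\mathbf P(\mathcal G)\ge1-C\alpha^2/\eta^2>\tfrac12 .$$

**4. Progress of one call.** Transfer all marks to the $v$-axis by the affine relations above, and add the initial mark $v=2$. Treat the output as one more call, with mark $x_1$, and pad the run with empty calls afterwards. Let $d_k$ be the distance from $v_*$ to the set of marks present after $k$ calls. Put $\bar\alpha=\alpha_{\lceil2L\rceil}$. We claim that for small $\epsilon$, all $k$, and all $\tau\in(0,1]$,

$$\mathbf P\big(\mathcal G,\ d_k\ge\epsilon,\ d_{k+1}\le\tau\bar\alpha\,d_k\big)\le C\tau .\tag{5.5}$$

We treat the case where the new nearest mark comes from the first factor or from the output. The other case is symmetric. Fix the data, the function $f$, and the random choices of the method. Work in the coordinate $\tilde t$. In this coordinate, denote the new mark by $\zeta$, and the distance from $\tilde t_*$ to the old marks by $d$.

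On the event in (5.5), choose $j$ and $i$ such that

$$8\cdot2^{-j}\le d<16\cdot2^{-j},\qquad|\tilde t_*-i2^{-j}|\le2^{-j-1}.$$

Then $0\le j\le2L$, so $\alpha_j\ge\bar\alpha$. Moreover, the following event occurs:

$$\mathcal E_{ji}:\quad\tilde t_*\in U_{ji},\ \text{ and the distance from }i2^{-j}\text{ to the old marks lies in }[7\cdot2^{-j},\,17\cdot2^{-j}].$$

Suppose that $\mathcal E_{ji}$ holds, and vary the single coefficient $\tilde a_{ji}$ of $\tilde f$. The first $k$ answers do not change, so the next query does not change either. The mark $\zeta$ depends only on this query and on $f$, and therefore stays fixed. The minimizer remains in $U_{ji}$, because $\tilde f'$ does not change at the endpoints of this interval. Thus $\mathcal E_{ji}$ does not depend on $\tilde a_{ji}$, and on this event neither does $\zeta$.

On the event in (5.5), we have

$$|\zeta-\tilde t_*|\le16\,\tau\alpha_j2^{-j}\le2^{-j-2},$$

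so $|2^j\zeta-i|\le\frac34$. By (5.2) and (5.4),

$$\Big|c_2f'\Big(\frac{b_2\zeta+b_3}{b_1}\Big)+\tilde c_2\big(\zeta+\tilde S'(\zeta)\big)+c_1+\tilde c_1\Big|\le C\tau\alpha_j2^{-j}.$$

The expression inside the absolute value is affine in $\tilde a_{ji}$, with slope $\tilde c_22^{-j}$. So this inequality confines $\tilde a_{ji}$ to an interval of length $C\tau\alpha_j$. The contribution of the pair $(j,i)$ to (5.5) is therefore at most $C\tau\,\mathbf P(\mathcal E_{ji})$.

Each $\mathcal E_{ji}$ implies $5\cdot2^{-j}\le d\le19\cdot2^{-j}$ and $|\tilde t_*-i2^{-j}|\le2^{1-j}$. Hence at most ten of these events can occur together. Summation over $(j,i)$ proves (5.5).

**5. Conclusion.** Put $X_k=\max\{0,\ln(\bar\alpha d_k/d_{k+1})\}$ on the event $\mathcal G\cap\{d_k\ge\epsilon\}$, and $X_k=0$ elsewhere. By (5.5), $\mathbf E X_k\le C$.

Fix $\gamma\in(0,1)$ and let $N_0=\lfloor(1-\gamma)L/\ln L\rfloor$. Suppose that $\mathcal G$ holds and $N(\epsilon)\le N_0$. Then $d_k$ decreases from $d_0\ge1$ to at most $2\sqrt\epsilon$ within $N_0+1$ calls. Thus

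$$\tfrac12L-\ln2\le(N_0+1)\ln\frac1{\bar\alpha}+\sum_{k\le N_0}X_k .$$

Since $\ln\frac1{\bar\alpha}=(\frac12+o(1))\ln L$, the last sum is at least $\gamma L/3$ for small $\epsilon$. By Markov's inequality,

$$\mathbf P\big(\mathcal G,\ N(\epsilon)\le N_0\big)\le\frac{C}{\gamma\ln L}.$$

Choose $\gamma_l\to0$, and then $\epsilon_l\to0$ so fast that these probabilities are summable. By the Borel–Cantelli lemma, the inequality of the theorem holds almost surely on $\mathcal G$. This event does not depend on the random choices of the method, and $\mathbf P(\mathcal G)>0$. Fubini's theorem now provides the required $f$, $\tilde f$ and set of data. □

Finally, we show that the proximal calls in Theorem 4 cannot be replaced by barrier calls.

**Theorem 6** *There is an absolute constant $c_0>0$ with the following property. For any black-box method using only barrier calls, there exist a two-dimensional proper cone, a barrier with $\nu=2400$, and a matrix $A$ such that, for almost all strictly feasible data, with probability one,*

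$$\limsup_{\epsilon\to0}\ N(\epsilon)/L\ \ge\ c_0 .$$

**Proof:** Let $a_j$ be independent and equal to $0$ or $\alpha$ with equal probabilities. Put $\theta_j=\sum_{l<j}a_l4^{-l}$ and $\theta=\lim\theta_j$. For $\Delta=y-\theta>0$, define

$$w(y)=y-\sum_{j\ge0}\chi\big(4^j(y-\theta_j)\big)\,a_j4^{-j}.$$

As in Step 2 above, $G=-2\ln w$ is a 3-self-concordant barrier for $[\theta,\infty)$, and $-G'(y)\ge1/\Delta$. Take

$$K=\{x:\ x_2\ge0,\ x_1\ge\theta x_2\},\qquad F(x)=400\,[G(x_1/x_2)-6\ln x_2],$$

with the constraint $x_2=b$. The data are strictly feasible exactly when $b>0$ and $c_1>0$. The error of a feasible point is $bc_1(x_1/x_2-\theta)$.

Label a primal query by $y=x_1/x_2$, and a dual query by $y=-s_2/s_1$. Queries with $x_2\le0$ or $s_1\le0$ give no information. For $s\in\operatorname{int}K^*$, let $x=-F_*'(s)$ and $\Delta=x_1/x_2-\theta$. Then $s_1x_2\ge400/\Delta$, and so

$$\frac{x_1}{x_2}-y=\frac{\nu}{s_1x_2}\le6\Delta .$$

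Thus, for either kind of query inside the domain, the relevant primal point has $\Delta\ge|y-\theta|/5$. Consequently, if $|y-\theta|\ge15\cdot4^{-j}$, the answer is determined by $a_0,\dots,a_{j-1}$. The same is true for queries outside the domain.

Reveal the coefficients in order, as they are needed. Given $a_0,\dots,a_{j-1}$, the two ranges of $\theta$ corresponding to the two values of $a_j$ are separated by $\frac23\alpha4^{-j}$. So, with conditional probability at least $\frac12$, revealing $a_j$ certifies that the current query satisfies $|y-\theta|\ge\frac13\alpha4^{-j}$. A bounded number of further coefficients then determines the answer.

Treat the output as a last query. By the law of large numbers, with probability tending to one as $N\to\infty$, the first $N$ queries reveal at most $CN$ coefficients. On this event all of them satisfy $|y-\theta|\ge\frac13\alpha4^{-CN}$. Hence, for a small absolute constant $c_0$ and any strictly feasible data, $\mathbf P(N(\epsilon)\le c_0L)\to0$.

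Integrate this probability against a positive density on the strictly feasible data. The Borel–Cantelli lemma and Fubini's theorem complete the proof, as in Step 5 above. □

Let us return to the question about large updates in [13]. By Theorem 6, no choice of the potential parameter can reduce the number of barrier evaluations to $o(L)$ for all cones, even for almost all data. With proximal prediction, the correction phase is easy for almost all data, and the attainable rate is exactly (1.1). Our estimate counts a proximal call as one operation, whatever its internal cost. It is also asymptotic, and the parameters in Section 4 were chosen for a short proof. We have not determined how soon this rate sets in under a random perturbation of the data of a given size, or whether a deterministic method can attain the constant 1.
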